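\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ol}{\overline}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\dist}{dist}

\title{On Depth Separation in the Uniform Norm for Sigmoid, Softplus and GELU Networks with Unbounded Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Telgarsky showed that deep narrow ReLU networks calculate functions which shallow ones approximate only with exponentially many neurons \cite{Tel16}. Holstermann transferred this to smooth activation functions, provided that the coefficients of the shallow network are subexponential \cite{Hol23}. Can a shallow network make up for its missing layers with huge coefficients?

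We prove that in the uniform norm it cannot, for the Logistic, $\tanh$, Softplus, Gaussian, SiLU and GELU activations. A network with one input, width $2$ and depth $2L+4$ calculates a function $[0,1]\to[0,1]$ that no network of depth $L$ approximates with error less than $\frac13$ unless its width is $2^{\Omega(L)}$, whatever its coefficients are. With two inputs a single layer makes an unbounded difference: for every $N$, a classifier of width $3$ and depth $L+1$ cannot be predicted noticeably better than by chance, under a suitable distribution, by any network of width $N$ and depth $L$.

The deep networks have large coefficients themselves, and the distributions are singular. We show that the corresponding lower bound for the sawtooth function and Lebesgue measure would imply $\mathsf{VP}\neq\mathsf{VNP}$ over $\R$.
\end{abstract}

\tableofcontents

\section{Introduction}

We study how much depth is worth when the activation function is smooth and the coefficients are arbitrary real numbers.

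\begin{definition}[\cite{Hol23}, Definition 1.1]
A \emph{$\sigma$-network} of design $(n_0,n_1,\dots,n_L,1)$ calculates $f_L\circ\sigma\circ f_{L-1}\circ\dots\circ\sigma\circ f_0$, where the $f_i$ are affine maps between spaces of these dimensions and $\sigma$ acts on each coordinate. Its \emph{depth} is $L$, its \emph{width} is $\max\{n_1,\dots,n_L\}$, and its \emph{coefficients} are the weights and biases of the $f_i$.
\end{definition}

For ReLU, and more generally for semi-algebraic neurons, deep and shallow networks can be separated by counting oscillations \cite{Tel15,Tel16}. Safran has recently separated adjacent depths for ReLU \cite{Saf26}. For the Logistic function the counting argument breaks down. Khovanskii's theory bounds the number of zeros of a network with $U$ neurons by $2^{O(U^2)}$ \cite{Kho91,BS14}, so a function with $2^n$ oscillations only forces $U=\Omega(\sqrt n)$.

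Holstermann avoids this problem by simulating smooth networks with ReLU networks. For a class of activations that includes the Logistic, $\tanh$, Softplus and Gaussian functions, he obtains a network of depth $O(L^{40})$ and width $24$ whose approximation in $L^1([0,1])$ at depth $L$ requires exponential width \emph{or} exponential coefficients \cite[Theorem 1.21]{Hol23}. He names the size of the coefficients as the one obstacle to transferring results from ReLU to other activations.

Eldan and Shamir allow arbitrary coefficients and general activations, but their lower bound is for one hidden layer and growing input dimension \cite{ES16}. We know of no earlier superpolynomial separation against two or more hidden layers for the standard smooth activations with arbitrary coefficients. Smoothness alone cannot give one: for a certain analytic sigmoidal activation, two hidden layers of fixed width approximate every continuous function on a cube \cite{MP99}.

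As in \cite{Hol23}, we use one class of activations for the deep network and another one for the shallow network. Our reference function is $\exp$ instead of ReLU.

\begin{definition}
A continuous function $\rho:\R\to\R$ is \emph{exp-computing} if $e^z$ is a locally uniform limit of functions of the form $a\rho(bz+c)+d$.
\end{definition}

\begin{definition}
A function $\sigma:\R\to\R$ is \emph{exp-generated} if
\[
\text{(A)}\quad \sigma(z)=R\Big(z,\,e^{q(z)},\,\int_0^z e^{q(w)}\,\mathrm dw\Big)
\qquad\text{or}\qquad
\text{(B)}\quad \sigma'(z)=R(e^z),
\]
where $q$ is a real polynomial and $R$ is a real rational function whose denominator does not vanish at these arguments for any $z\in\R$.
\end{definition}

The Logistic, $\tanh$, Softplus, Gaussian, SiLU and GELU functions belong to both classes, as we check in Section~\ref{sec:calc}. For each of them one may take $\rho=\sigma$ below. Our first result has no condition on the coefficients.

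\begin{theorem}\label{thm:one}
Let $\rho$ be exp-computing, $\sigma$ be exp-generated and $L,N,n\geq1$ be integers with $L^2N^3\leq2^{n-7}$. There are a $\rho$-network with one input, width $2$ and depth $L+n+4$, calculating a function $g:[0,1]\to[0,1]$, and a set $X\subset[0,1]$ of $2^{n+1}$ points with the following property. If $f$ is calculated by a $\sigma$-network of depth at most $L$ and width at most $N$, with arbitrary real coefficients, then
\[
\|f-g\|_{L^\infty([0,1])}\geq\frac1{|X|}\sum_{x\in X}|f(x)-g(x)|\geq\frac13 .
\]
\end{theorem}

For $n=L$ this separates depth $2L+4$ from depth $L$ exponentially. With a second input, one additional layer is enough, and no bound on the width of the shallow network compensates for it.

\begin{theorem}\label{thm:two}
Let $\rho$ be exp-computing, $\sigma$ be exp-generated, $L,N\geq1$ and $\varepsilon>0$. There are a $\rho$-network with two inputs, width $3$ and depth $L+1$, calculating a function $g$, and a probability measure $\mu$ on $[0,1]^2$ such that
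\[
\mu\big(\ind_{f>0}\neq\ind_{g>0}\big)\geq\frac12-\varepsilon
\]
for every $f$ calculated by a $\sigma$-network of depth at most $L$ and width at most $N$, with arbitrary real coefficients.
\end{theorem}

The measure and the coefficients of $g$ depend on $N$, but the design of the deep network does not. This is very different from ReLU, where every network has an exact equivalent with two hidden layers \cite{BHR26}.

Both proofs force the shallow network to change sign very close to prescribed points. These points are defined by an iterated exponential that is higher than the network is deep. It is known that iterated exponentials cannot be flattened exactly \cite{JPS20}. The difficulty is that the shallow network only has to come close, while its coefficients may diverge at unrelated rates. The functions calculated by a fixed design do not form a closed set \cite{PRV21}, and in the limit cancellations produce new functions and new sign changes. We use o-minimality to turn such limits into residues in a valued differential field, and we prove that passing to the limit does not create depth. With one input there is a further step, since a network can of course change sign at a few prescribed points. A count of transcendence degrees bounds their number by a polynomial in its size.

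The theorems have two limitations. We obtain no bound on the coefficients of the deep networks, and the error is not measured with Lebesgue measure. In particular, Theorem~\ref{thm:one} does not contain the result of \cite{Hol23}, whose hard function approximates the sawtooth
\[
S_m(x)=\dist(mx,2\mathbb Z)
\]
with $\log m$ polynomial in $L$. Our last theorem shows what it would take to remove the condition on the coefficients for that function. It adapts the argument behind the real $\tau$-conjecture of Koiran \cite{Koi11}, in the form given by Tavenas \cite{Tav14}. Barriers from Boolean circuit complexity were found earlier by Vardi and Shamir \cite{VS20}.

\begin{theorem}\label{thm:barrier}
Let $\rho$ be exp-computing and assume that $\mathsf{VP}=\mathsf{VNP}$ over $\R$. For all $m\geq16$ and $\varepsilon>0$ there is a $\rho$-network of depth $O((\log\log m)^2)$ and width $(\log m)^{O(1)}+O(\varepsilon^{-1})$ that approximates $S_m$ in $L^1([0,1])$ up to an error of $\varepsilon$.
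\end{theorem}

Thus a superpolynomial lower bound on the width for this sawtooth, at depth $L$ and with arbitrary coefficients, would prove Valiant's conjecture over $\R$.

\section{Iterated Exponentials}

Put $e_0(x)=x$ and $e_{j+1}=\exp\circ\,e_j$. For $H\geq1$ we define
\[
h_H(x)=\exp(-e_H(x))+\exp(-e_H(x)^2).
\]
This function is analytic, has negative derivative and tends to $0$ as $x\to\infty$. Hence it has an analytic inverse on its range, which is an open interval with left endpoint $0$. Also $h_H(0)\leq2/e<1$.

\subsection{Calculating Them with Networks}\label{sec:calc}

We first check the examples. All limits are for $M\to\infty$ and are locally uniform in $z$.
\begin{itemize}
\item The Logistic function $1/(1+e^{-z})$ and SiLU $z/(1+e^{-z})$ are of type (A), and Softplus $\ln(1+e^z)$ is of type (B). All three satisfy $\sigma(z-M)/\sigma(-M)\to e^z$.
\item The function $\tanh(z)=2/(1+e^{-2z})-1$ is of type (A), and it is exp-computing because the Logistic function is.
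\item The Gaussian $e^{-z^2}$ is of type (A) and satisfies $\sigma(\frac z{2M}-M)/\sigma(-M)\to e^z$.
\item GELU is $z\Phi(z)$, where $\Phi$ is the normal distribution function. It is of type (A). Since $z\Phi(z)\sim-e^{-z^2/2}/\sqrt{2\pi}$ at $-\infty$, we have $\sigma(\frac zM-M)/\sigma(-M)\to e^z$.
\end{itemize}

\begin{lemma}\label{lem:replace}
Let $\rho$ be exp-computing. Consider a network in which each neuron uses one of the activations $e^z$, $z$ and $z^2$. On every compact set it is a uniform limit of $\rho$-networks of the same depth, which have two neurons for each square and one for each other neuron.
\end{lemma}

\begin{proof}
As $\delta\to0$ we have $(e^{\delta z}-1)/\delta\to z$ and $(e^{\delta z}+e^{-\delta z}-2)/\delta^2\to z^2$ locally uniformly. Each exponential can in turn be replaced by one $\rho$-neuron. The additional affine maps are absorbed by the neighbouring layers, and locally uniform convergence of continuous maps is preserved by composition.
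\end{proof}

Since $e_H^2=\exp(2e_{H-1})$, the function $h_H$ is calculated by an $\exp$-network of width $2$ and depth $H+1$.

\subsection{A Hierarchy of Differential Fields}

All fields have characteristic $0$. An element is \emph{D-finite} over a differential field $K$ if it solves a nontrivial homogeneous linear differential equation over $K$. Equivalently, it lies in a finite-dimensional $K$-vector space that is closed under the derivation.

Let $\U$ be a differentially closed field with field of constants $C$, and let $y_0\in\U$ satisfy $y_0'=1$. Every differential field embeds into a differentially closed one. Such a field is algebraically closed and contains a full system of solutions of each linear differential equation over it.

\begin{definition}
Let $\cL_0\subset\U$ be the algebraic closure of $C(y_0)$. Let $\cL_{l+1}$ be the algebraic closure of the field generated by all elements of $\U$ that are D-finite over $\cL_l$.
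\end{definition}

This is a variant of the hierarchy in \cite{JPS20}. We use two classical facts.
\begin{enumerate}
\item[(D1)] Finitely many elements that are D-finite over $\cL_l$ lie in a common Picard--Vessiot ring $R\subset\U$ over $\cL_l$. This is a finitely generated $\cL_l$-algebra of D-finite elements, closed under the derivation, whose only differential ideals are $0$ and $R$. It is the coordinate ring of a torsor under an algebraic group, and hence normal \cite[Chapter 1]{PS03}.
\item[(D2)] If $u$ and $1/u$ are D-finite over a differential field, then $u'/u$ is algebraic over that field \cite{HS85}.
\end{enumerate}

\begin{lemma}\label{lem:log}
Let $u_1,\dots,u_r\in\cL_{l+1}\setminus\{0\}$ and $c_1,\dots,c_r\in C$. If $w=\sum_ic_iu_i'/u_i$ is D-finite over $\cL_l$, then $w\in\cL_l$.
\end{lemma}

\begin{proof}
Choose $R$ as in (D1) such that $w\in R$ and the $u_i$ are algebraic over the fraction field $K$ of $R$. The trace of $u'/u$ from a finite extension of $K$ is the logarithmic derivative of the norm of $u$. So we may assume $u_i\in K$, after dividing the $c_i$ by the degree. Next we pass to a basis of the abelian group generated by the $c_i$ and to the corresponding power products of the $u_i$. This makes the $c_i$ linearly independent over $\mathbb Q$.

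Let $\mathfrak p$ be a prime ideal of height one. It is not a differential ideal, so some $\pi\in\mathfrak p$ has $\pi'\notin\mathfrak p$. The derivation maps $\mathfrak p^2R_{\mathfrak p}$ into $\mathfrak pR_{\mathfrak p}$, so $\pi$ is a uniformiser of the discrete valuation ring $R_{\mathfrak p}$. If $k_i$ is the order of $u_i$ at $\mathfrak p$, then
\[
w\in\Big(\sum_ic_ik_i\Big)\frac{\pi'}\pi+R_{\mathfrak p}.
\]
Since $w\in R$, we get $\sum_ic_ik_i=0$, and so all $k_i$ vanish. As $R$ is normal, each $u_i$ is a unit of $R$. Now (D2) gives $u_i'/u_i\in\cL_l$.
\end{proof}

The next lemma is essentially the result on iterated exponentials in \cite{JPS20}.

\begin{lemma}\label{lem:hierarchy}
Let $y_1,\dots,y_H\in\U\setminus\{0\}$ satisfy $y_j'=y_jy_{j-1}'$. Then $y_j\in\cL_j\setminus\cL_{j-1}$ for $j=1,\dots,H$.
\end{lemma}

\begin{proof}
By induction $y_j'\neq0$ and $y_j$ is D-finite over $\cL_{j-1}$, so $y_j\in\cL_j$. If $y_1\in\cL_0$, its norm would be a rational function of $y_0$ whose logarithmic derivative is a positive integer, which is impossible. If $j\geq1$ and $y_{j+1}\in\cL_j$, then Lemma~\ref{lem:log} applies to $y_{j+1}'/y_{j+1}=y_jy_{j-1}'$ and gives $y_j\in\cL_{j-1}$. The claim follows by induction.
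\end{proof}

\subsection{Independence of Shifted Preimages}

For a function $\eta$ of one variable we write
\[
Z(\eta)=\big(e_0(\eta),\,e_1(\eta),\,\dots,\,e_H(\eta),\,\exp(-e_H(\eta)^2)\big).
\]

\begin{lemma}\label{lem:independent}
Let $\xi_1<\dots<\xi_m$ and $s_0$ be real numbers such that all $s_0+\xi_j$ lie in the range of $h_H$. Put $\eta_j(s)=h_H^{-1}(s+\xi_j)$. On every small interval $(s_0,s_0+\delta)$, the $m(H+2)$ entries of $Z(\eta_1),\dots,Z(\eta_m)$ are algebraically independent over $\R(s)$.
\end{lemma}

\begin{proof}
We use induction on $m$, starting with the empty case. A nontrivial relation can be written as a finite sum
\[
\sum_\nu c_\nu(s)Z(\eta_1)^\nu=0,
\]
where each $c_\nu$ is a nonzero polynomial in $s$ and $Z(\eta_2),\dots,Z(\eta_m)$. By the induction hypothesis no $c_\nu$ is the zero function. The relation extends to $(-\xi_1,s_0+\delta)$ by analyticity, and the $c_\nu$ are analytic at $-\xi_1$ as well. Let $k_\nu$ be their orders of vanishing there.

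As $s\downarrow-\xi_1$ we have $\eta_1\to\infty$ and $s+\xi_1\sim\exp(-e_H(\eta_1))$. So the logarithm of the absolute value of the term with index $\nu=(\nu_0,\dots,\nu_{H+1})$ is
\[
-\nu_{H+1}e_H(\eta_1)^2-k_\nu e_H(\eta_1)+\sum_{i=1}^H\nu_ie_{i-1}(\eta_1)+\nu_0\ln\eta_1+O(1).
\]
For two different indices the difference of these expressions tends to $\pm\infty$. Hence one term dominates all others, which is a contradiction.
\end{proof}

\section{Limits of Networks}

\subsection{A Field of Germs}

\emph{Definable} means definable, with real parameters, in the Pfaffian closure of the real field. This structure is o-minimal and contains $\exp$ and the antiderivatives of continuous definable functions of one variable \cite{Spe99}. So exp-generated functions are definable. We use the following properties of o-minimal structures \cite{Dri98}.
\begin{itemize}
\item A definable subset of $\R$ is a finite union of points and intervals, and their number is bounded in a definable family.
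\item Definable sets and functions admit $C^k$ cell decompositions for every $k$.
\item From a definable family of nonempty sets one can choose elements definably.
\end{itemize}

Fix $s_0\in\R$. A \emph{region} is a set
\[
\{(s,t):s_0<s<s_0+\delta,\ 0<t<\tau(s)\},
\]
where $\delta>0$ and $\tau$ is positive, continuous and definable. By cell decomposition, a definable subset of $\R^2$ either contains a region or is disjoint from one. In the applications $s$ moves the prescribed sign changes, and $t$ is the precision with which the network has to hit them.

\begin{definition}
Let $\cH$ be the set of definable real functions on regions, where two functions are identified if they agree on a region. Let $\cH_0\subset\cH$ consist of the functions of $t$ alone, and put $D=\partial/\partial s$. For $G\in\cH$ let
\[
\ol G(s)=\lim_{t\downarrow0}G(s,t)\in[-\infty,\infty],
\]
regarded as a germ for $s\downarrow s_0$. Put $\cO=\{G:\ol G\text{ is finite}\}$ and $\m=\{G:\ol G=0\}$.
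\end{definition}

By the properties above, $\cH$ is a real closed field with derivation $D$, and $\cO$ is a valuation ring with maximal ideal $\m$. For a subfield $V$ we write $\ol V=\{\ol G:G\in V\cap\cO\}$ for its residue field. Among finitely many elements, not all zero, there is always a \emph{dominant} one $M$, which means that all of them lie in $M\cO$.

We need two facts about subfields $V\subset V'$ of a valued field \cite[Theorem 3.4.3 and Corollary 2.2.2]{EP05}.
\begin{enumerate}
\item[(V1)] The sum of $\trdeg(\ol{V'}/\ol V)$ and the rational rank of the quotient of the value groups is at most $\trdeg(V'/V)$.
\item[(V2)] If a tuple $w$ in $\cO$ has residues that are algebraically independent over $\ol V$, then $w$ is algebraically independent over $V$ and $\ol{V(w)}=\ol V(\ol w)$. Every element of $V(w)\cap\cO$ is a quotient $P(w)/Q(w)$ of polynomials over $V\cap\cO$ with $\ol Q\neq0$. It lies in $\m$ exactly if all coefficients of $P$ do.
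\end{enumerate}
In particular $\ol{\cH_0(s)}=\R(s)$.

Following \cite{ADH17}, we call a derivation of a valued field \emph{small} if it maps the valuation ring and its maximal ideal into themselves. It then induces a derivation of the residue field.

\begin{lemma}\label{lem:small}
The derivation $D$ is small and induces $\mathrm d/\mathrm ds$ on $\ol\cH$.
\end{lemma}

\begin{proof}
Let $G\in\cO$. On a suitable region $G$ is $C^2$ and $D^2G$ has constant sign, and on the corresponding interval $\ol G$ is $C^1$. Near each point of this interval, the functions $G(\cdot,t)$ for small $t$ are therefore all convex or all concave, and they converge pointwise to a differentiable function. Hence their derivatives converge to its derivative.
\end{proof}

\subsection{The Limit of One Layer}

One layer of a network adjoins elements of the following kind, also known as d'Alembertian elements \cite{AP94}.

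\begin{definition}
Let $V\subset E$ be differential fields. An element of $E$ is \emph{triangular} over $V$ if it lies in the last term of a flag $0=M_0\subset\dots\subset M_r$ of $V$-subspaces of $E$ that are closed under the derivation and satisfy $\dim M_j=j$.
\end{definition}

The triangular elements form a ring containing $V$. Indeed, given bases adapted to two flags, concatenate them for the sum and order their products lexicographically for the product. The next lemma says that the limit of one layer needs only one step of the hierarchy.

\begin{lemma}\label{lem:layer}
Let $E$ be a valued field with a small derivation $\partial$, and let $V$ be a differential subfield. Let $P$ and $Q\neq0$ be triangular over $V$ with $P/Q\in\cO$. In any differentially closed extension of $\ol E$, the residue of $P/Q$ is a quotient of two elements that are D-finite over $\ol V$.
\end{lemma}

\begin{proof}
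We first show that every nonzero triangular $Q$ satisfies
\begin{equation}\label{eq:logder}
\partial Q/Q\in V+\cO .
\end{equation}
We use induction on the index $j$ with $Q\in M_j\setminus M_{j-1}$. There is an $a\in V$ with $Q_1=\partial Q-aQ\in M_{j-1}$. Put $w=Q_1/Q=\partial Q/Q-a$. If $w\in\cO$, we are done. Otherwise $Q_1\neq0$, and the induction hypothesis gives a $c\in V$ with
\[
w+\frac{\partial w}w=\frac{\partial Q_1}{Q_1}-a\in c+\cO .
\]
Since $1/w\in\m$, we have $\partial w/w^2=-\partial(1/w)\in\m$. Dividing the last display by $w$ shows that $c/w\in1+\m$. So the logarithmic derivative of $c/w$ lies in $\cO$, and therefore $w\in c-\partial c/c+\cO$. This proves \eqref{eq:logder}.

Now write $\partial Q/Q=a+b$ with $a\in V$ and $b\in\cO$. Let $M$ be a finite-dimensional $V$-space that is closed under $\partial$ and contains $P$ and $Q$. Because of
\[
(\partial+b)(u/Q)=(\partial u-au)/Q,
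\]
the space $Q^{-1}M$ is closed under $\partial+b$. Let $Y$ be the set of residues of $Q^{-1}M\cap\cO$. Elements with linearly independent residues over $\ol V$ are linearly independent over $V$, so $Y$ is a finite-dimensional $\ol V$-space. It is closed under $\partial+\ol b$ and contains $1$ and $\ol{P/Q}$. Choose $q\neq0$ with $\partial q=\ol bq$. Then $qY$ is closed under $\partial$, so both $q$ and $q\,\ol{P/Q}$ are D-finite over $\ol V$.
\end{proof}

\subsection{The Limit of a Zero}

We now add the input variable $x$. Let $\cA$ be the ring of functions
\[
G(x,\theta_1(s,t),\dots,\theta_k(s,t)),
\]
where $k$ is arbitrary, $G$ is definable and analytic on $\R^{1+k}$, and $\theta_i\in\cH$. Two of them are identified if they agree for all $x$ and all $(s,t)$ in a region. By analyticity in $x$, the ring $\cA$ is an integral domain. The commuting derivations $\partial_x$ and $\partial_s$ act on it and on its fraction field.

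\begin{definition}
A \emph{base field} is a subfield $B\subset\cH$ that contains $\cH_0(s)$ and is closed under $D$. A \emph{tower of height $H$} over $B$ is a sequence $u_1,\dots,u_r\in\cA$, divided into $H$ consecutive and possibly empty blocks, such that the fields $K_i=B(x,u_1,\dots,u_i)$ satisfy the following.
\begin{enumerate}
\item[(T1)] $\partial_xu_i$ and $\partial_su_i$ lie in $K_{i-1}+K_{i-1}u_i$.
\item[(T2)] If the block of $u_i$ starts with $u_{k+1}$, then $\partial_xu_i$ is a $K_k$-linear combination of $1,u_{k+1},\dots,u_i$.
\end{enumerate}
A function $F\in\cA$ has \emph{height at most $H$} over $B$ if $\partial_xF,\partial_sF\in K_r$ for some such tower.
\end{definition}

\begin{lemma}\label{lem:height}
Let $\sigma$ be exp-generated. Let $F\in\cA$ be calculated by a $\sigma$-network of depth $L$ with input $x$ and coefficients in a base field $B$. Then $F$ has height at most $L+1$ over $B$. If all coefficients except the biases of the first layer lie in $\cH_0$, it has height at most $L$.
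\end{lemma}

\begin{proof}
For type (A), block $l$ consists of $e^{q(z)}$ followed by $\int_0^ze^q$ for every input $z$ of a neuron in layer $l$. By induction $z$ lies in the field generated by the earlier blocks, so (T1) and (T2) follow from the chain rule. After $L$ blocks the field contains $F$.

For type (B), block $l\in\{1,\dots,L+1\}$ consists of the outputs $\sigma(\tilde z)$ of layer $l-1$, followed by $e^z$ for the inputs $z$ of layer $l$, as far as these hidden layers exist. By induction $\tilde z$ and $e^{\tilde z}$ lie in the field generated by the earlier blocks. Hence so do both partial derivatives of $\sigma(\tilde z)$, and so does $\partial_xz$, which is a $B$-linear combination of the $\partial_x\sigma(\tilde z)$ if $l\geq2$. Moreover, $z$ itself is available before $e^z$ is adjoined. This gives (T1) and (T2). If the output coefficients lie in $\cH_0$, then $\partial_xF$ and $\partial_sF$ only involve the derivatives of the outputs of layer $L$, so the last block can be omitted.
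\end{proof}

The following proposition is the core of the paper. It says that a zero of a function of height at most $H$ cannot converge to a preimage under $h_H$, unless the limits of the base field already carry algebraic information about that preimage.

\begin{proposition}\label{prop:zero}
Let $H\geq1$, let $B$ be a base field and let $F\in\cA\setminus\{0\}$ have height at most $H$ over $B$. Let $\varphi\in\cO$ have residue $\eta=h_H^{-1}(s+\xi)$ for some $\xi\in\R$. If $Z(\eta)$ is algebraically independent over $\ol B$, then $F(\varphi(s,t),s,t)$ is a nonzero element of $\cH$.
\end{proposition}

\begin{proof}
Let $\iota:\cA\to\cH$ be the substitution $x=\varphi$, and put $v=D\varphi$. By Lemma~\ref{lem:small} we have $v\in\cO$ and $\ol v=\mathrm d\eta/\mathrm ds$. The chain rule says that
\begin{equation}\label{eq:chain}
D(\iota G)=\iota(\partial_sG)+v\,\iota(\partial_xG).
\end{equation}
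Take a tower for $F$. Let $R_i$ be the intersection of $\cA$ with the field $K_i(e_1(x),\dots,e_H(x))$. This ring is closed under $\partial_x$ and $\partial_s$ and has that field as its fraction field. Let $V_i\subset\cH$ be the fraction field of $\iota(R_i)$. We will prove by induction on $i$ that
\begin{equation}\label{eq:claim}
\ol v\text{ is transcendental over }\ol{V_i}.
\end{equation}

\medskip\noindent\textit{Step 1: What \eqref{eq:claim} implies.}
Let $G\in\cA\setminus\{0\}$ satisfy $\partial_xG,\partial_sG\in R_i$, and assume $\iota G=0$. The order of the zero of $G(\cdot,s,t)$ at $\varphi(s,t)$ equals $\lim_{x\to\varphi}(x-\varphi)\partial_xG/G$. This is a definable function with integer values, so it is constant on a region. Hence some $G_1=\partial_x^kG$ has $\iota G_1=0$ and $\iota(\partial_xG_1)\neq0$. By \eqref{eq:chain},
\[
v=-\iota(\partial_sG_1)/\iota(\partial_xG_1)\in V_i,
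\]
which contradicts \eqref{eq:claim}. So \eqref{eq:claim} implies that $\iota$ is injective on $R_i$, and for $i=r$ it implies the proposition.

\medskip\noindent\textit{Step 2: The case $i=0$.}
Put $y_j=e_j(\eta)$, $a_1=\exp(-y_H)$ and $a_2=\exp(-y_H^2)$. By the hypothesis and (V2), $\ol{V_0}=\ol B(y_0,\dots,y_H)$, and $a_2$ is transcendental over this field. Since $a_1+a_2=s+\xi$, we have
\[
1/\ol v=h_H'(\eta)=-y_1\cdots y_H\,\big(s+\xi+(2y_H-1)a_2\big).
\]
It follows that
\begin{equation}\label{eq:samefield}
\ol{V_0}(\ol v)=\ol{V_0}(a_1,a_2),
\end{equation}
which proves \eqref{eq:claim} for $i=0$.

\medskip\noindent\textit{Step 3: Setting up the induction step.}
Assume that \eqref{eq:claim} holds for $i-1$, but that $\ol v$ is algebraic over $\ol{V_i}$. Then $\ol{V_i}$ is transcendental over $\ol{V_{i-1}}$, so $V_i$ is transcendental over $V_{i-1}$ by (V1).

We claim that $\iota$ is still injective on $R_i$. Otherwise let $G\neq0$ be in its kernel. Every $G_1\in R_i$ satisfies a relation $P(G,G_1)=0$ with a nonzero polynomial $P$ over $R_{i-1}$, because the transcendence degree is at most one. After dividing by a power of $G$ we have $P(0,\cdot)\neq0$. Since $\iota$ is injective on $R_{i-1}$, applying $\iota$ shows that $\iota G_1$ is algebraic over $V_{i-1}$. Then $V_i$ is algebraic over $V_{i-1}$, a contradiction.

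Hence $V_i=V_{i-1}(u)$ with $u=\iota u_i$ transcendental, and $\iota$ transports $\partial_x,\partial_s$ to commuting derivations $\delta_x,\delta_s$ of $V_i$. We extend $D$, $\cO$, $\m$ and the residue map to the algebraically closed field $\cH[\sqrt{-1}]$ by treating real and imaginary parts separately. Let $V$ be the algebraic closure of $V_{i-1}$ in it. Derivations extend uniquely to algebraic extensions. So $\delta_x$ and $\delta_s$ extend to commuting derivations of $V(u)$ that preserve $V$, and by \eqref{eq:chain} we have
\begin{equation}\label{eq:split}
D=\delta_s+v\,\delta_x\quad\text{on }V(u).
\end{equation}

\medskip\noindent\textit{Step 4: The derivations $\delta_x$ and $\delta_s$ are small on $V(u)$.}
By the induction hypothesis and (V1) we have $\ol v\notin\ol V$. Let $G\in V$, and let $M$ be a dominant element among $\delta_sG$ and $\delta_xG$, unless both vanish. By \eqref{eq:split} the residue of $DG/M$ is a nontrivial $\ol V$-linear combination of $1$ and $\ol v$, so it is nonzero. Thus $\delta_sG,\delta_xG\in\cO\cdot DG$. Since $D$ is small, both derivations are small on $V$.

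Some element $c\prod_j(u-b_j)^{k_j}$ with $c,b_j\in V$ and $k_j\in\mathbb Z$ has a residue that is transcendental over $\ol V$. The value group of $V$ is divisible, so by (V1) it equals that of $V(u)$. Hence each $u-b_j$ is an element of $V$ times a unit of $\cO$, and one of these units has a transcendental residue. Call it $w$. Then $V(u)=V(w)$, and (T1) gives
\[
\delta_sw=p_{11}+p_{12}w,\qquad \delta_xw=p_{21}+p_{22}w,\qquad p_{jk}\in V .
\]
Comparing the constant terms in $\delta_x\delta_sw=\delta_s\delta_xw$ yields
\begin{equation}\label{eq:det}
p_{11}p_{22}-p_{12}p_{21}=\delta_xp_{11}-\delta_sp_{21}.
\end{equation}
Suppose that a dominant element $M$ among the $p_{jk}$ is not in $\cO$. For both derivations $\delta$ and each entry $p$ we have
\[
\frac{\delta p}{M^2}=\frac1M\,\delta\Big(\frac pM\Big)-\frac pM\,\delta\Big(\frac1M\Big)\in\m .
\]
By \eqref{eq:det}, the residues of the $p_{jk}/M$ therefore form a matrix of rank exactly one. Write its entries as $\alpha_j\beta_k$ with nonzero vectors $\alpha,\beta\in\ol V^2$. On the other hand $Dw/M\in\m$, so \eqref{eq:split} gives
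\[
(\alpha_1+\alpha_2\ol v)(\beta_1+\beta_2\ol w)=0 .
\]
This is impossible because $\ol v,\ol w\notin\ol V$. Hence all $p_{jk}$ lie in $\cO$. By the description of $V(w)\cap\cO$ and $V(w)\cap\m$ in (V2), both derivations are small on $V(w)$.

\medskip\noindent\textit{Step 5: The residue field lies in $\cL_H$.}
By Step 4, $\delta_x$ and $\delta_s$ induce commuting derivations of $\ol{V_i}$. They extend uniquely to the finite extension $\Bbbk=\ol{V_i}(\ol v)\subset\ol\cH$, where they still commute and satisfy
\begin{equation}\label{eq:splitres}
\frac{\mathrm d}{\mathrm ds}=\delta_s+\ol v\,\delta_x .
\end{equation}
We have $\delta_sy_j=0$ for all $j$, $\delta_xy_0=1$, and $\delta_xy_j=y_j\delta_xy_{j-1}$ for $j\geq1$. Embed $(\Bbbk,\delta_x)$ into a differentially closed field $\U$ and form the fields $\cL_l$.

Let $E_l\subset V_i$ be generated by $B$, by $e_0(\varphi),\dots,e_l(\varphi)$ and by those $\iota u_j$ with $j\leq i$ that belong to the first $l$ blocks. Then $E_H=V_i$. By (T2), each $E_l$ is closed under $\delta_x$, and for $l\geq1$ it consists of quotients of triangular elements over $E_{l-1}$. Furthermore $\ol{E_0}=\ol B(y_0)\subset\cL_0$, because $\delta_x$ vanishes on $\ol B$. Lemma~\ref{lem:layer} now gives $\ol{E_l}\subset\cL_l$ by induction on $l$. As $\cL_H$ is algebraically closed, $\Bbbk\subset\cL_H$.

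\medskip\noindent\textit{Step 6: The contradiction.}
We compare two logarithmic differentials, in the spirit of Ax \cite{Ax71}. By \eqref{eq:samefield} we have $a_1,a_2\in\Bbbk$. For $j=1,2$ put
\[
\omega_j=\frac{\delta_xa_j}{a_j}+\delta_x(y_H^j).
\]
Since $a_j=\exp(-y_H^j)$ as a function of $s$, and $\delta_sy_H=0$, equation \eqref{eq:splitres} gives $\delta_sa_j/a_j=-\ol v\omega_j$. As the derivations commute, we get $\delta_s\omega_j=\delta_x(\delta_sa_j/a_j)=-\delta_x(\ol v\omega_j)$. Consequently
\[
\frac{\mathrm d\omega_j}{\mathrm ds}=\delta_s\omega_j+\ol v\,\delta_x\omega_j=-(\delta_x\ol v)\,\omega_j .
\]
So $\omega_1$ and $\omega_2$ are germs of real functions that solve the same homogeneous linear equation of first order. Hence $c_1\omega_1+c_2\omega_2=0$ for real numbers $c_1,c_2$ that are not both zero. This means that
\[
c_1\frac{\delta_xa_1}{a_1}+c_2\frac{\delta_xa_2}{a_2}=-\big(c_1y_H+2c_2y_H^2\big)\,\delta_xy_{H-1}.
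\]
The right-hand side is D-finite over $\cL_{H-1}$, and $a_1,a_2\in\cL_H$ by Step 5. By Lemma~\ref{lem:log} the right-hand side lies in $\cL_{H-1}$. It is a nonconstant polynomial in $y_H$ over this algebraically closed field, so $y_H\in\cL_{H-1}$. This contradicts Lemma~\ref{lem:hierarchy} and completes the induction.
\end{proof}

\section{Width vs Depth}

\subsection{2-dimensional input}

We begin with the easier case, in which $s$ is the second input. The coefficients of the shallow network then depend only on $t$.

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Put $H=L$ and $h=h_H$. Fix a compact interval $S\subset(h(1),h(0))$ of positive length. For small $t>0$ let $\mu_t$ be the distribution of the point $(h^{-1}(s\pm t),s)\in[0,1]^2$, where $s\in S$ and the sign are uniform and independent. For a function $f$ put
\[
A(f,t)=\big\{s\in S: f(h^{-1}(s+t),s)>0\geq f(h^{-1}(s-t),s)\big\}.
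\]
We claim that there is a $t$ such that $|A(f,t)|\leq2\varepsilon|S|$ for all $f$ as in the theorem.

Assume the opposite. The sets $A(f,t)$ belong to finitely many definable families, so the number of their components is bounded. Hence there is a finite subdivision of $S$ into intervals such that, for every small $t$, some $A(f,t)$ contains one of these intervals. Thus there are one interval $(s_0,s_1)$ and one design for which this happens for arbitrarily small $t$. The set of these $t$ is definable, so it contains all small $t$. Choose the coefficients of $f$ definably in $t$. They are then elements of $\cH_0$.

By moving the input $s$ into the biases of the first layer we obtain a network with input $x$ and coefficients in the base field $B=\cH_0(s)$. It calculates a nonzero $F\in\cA$, which has height at most $L$ by Lemma~\ref{lem:height}. By the intermediate value theorem and definable choice, $F$ has a zero $\varphi\in\cH$ between $h^{-1}(s+t)$ and $h^{-1}(s-t)$. Its residue is $\eta=h^{-1}(s)$, and $Z(\eta)$ is algebraically independent over $\ol B=\R(s)$ by Lemma~\ref{lem:independent}. This contradicts Proposition~\ref{prop:zero} and proves the claim.

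Take $\mu=\mu_t$ for such a $t$. The function $h(x)-s$ equals $\pm t$ at $(h^{-1}(s\pm t),s)$. We use two neurons per layer for $h$ and one to carry $s$. By Lemma~\ref{lem:replace}, some $\rho$-network $g$ of width $3$ and depth $L+1$ is within $t/2$ of this function on $[0,1]^2$. For each $s\in S\setminus A(f,t)$, the classifiers $\ind_{f>0}$ and $\ind_{g>0}$ differ at one or both of the two points belonging to $s$. So they differ with probability at least $(1-2\varepsilon)/2$.
\end{proof}

\subsection{1-dimensional input}

With one input, $s$ is a bias of the deep network, and the coefficients of the shallow network may depend on it in an unknown way. The next lemma replaces them by coefficients from a base field of small transcendence degree. The bound does not depend on the number of constraints. Reducing to a nonsingular system by Lagrange multipliers is a familiar device in the study of exponential equations, see \cite{Kho91,Wil96}.

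\begin{lemma}\label{lem:select}
Let $\sigma$ be exp-generated. Let $f_\theta$ be the function calculated by the $\sigma$-network of a fixed design with one input, $U$ hidden neurons and coefficients $\theta\in\R^W$. Let $p_1,\dots,p_M\in\cH$, where each $p_i$ lies in a base field $B_i$ with $\trdeg(B_i/\cH_0(s))\leq k$, and let $\epsilon_1,\dots,\epsilon_M\in\{\pm1\}$. Assume that the system
\[
\epsilon_if_\theta(p_i(s,t))>0\qquad(i=1,\dots,M)
\]
has a solution $\theta$ for every $(s,t)$ in a region. Then it has a solution $\theta\in B^W$ in a base field $B$ with
\[
\trdeg(B/\cH_0(s))\leq W(k+2U+2).
\]
\end{lemma}

\begin{proof}
For fixed $(s,t)$ put $c_i(\theta)=\epsilon_if_\theta(p_i)$. For $I\subset\{1,\dots,M\}$ let $c_I=(c_i)_{i\in I}$ and
\[
\Psi_I:\R^W\times\R^I\to\R^W\times\R^I,\qquad
\Psi_I(\theta,\lambda)=\Big(\theta-\sum_{i\in I}\lambda_i\nabla c_i(\theta),\ c_I(\theta)\Big).
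\]
By the theorems of Sard and Fubini there are $a\in\R^W$ and $b\in(0,\infty)^M$ such that, for almost all $(s,t)$ in the region and all $I$, the point $b_I$ is a regular value of $c_I$ and $(a,b_I)$ is a regular value of $\Psi_I$. The set of these $(s,t)$ is definable and meets every region, so it contains a region.

The set $\{\theta:c_i(\theta)\geq b_i\text{ for all }i\}$ is closed. It is nonempty because we can scale the output layer. Choose definably a point $\theta(s,t)$ of this set that is closest to $a$. On a smaller region the set $I$ of constraints that hold with equality is constant. Their gradients are linearly independent, so $|I|\leq W$, and there are unique Lagrange multipliers $\lambda\in\cH^I$ with
\begin{equation}\label{eq:lagrange}
\Psi_I(\theta,\lambda)=(a,b_I).
\end{equation}

Let $B$ be generated over $\cH_0(s)$ by $\theta$, $\lambda$ and the following data for each $i\in I$: the field $B_i$, and two elements for the input $z$ of each hidden neuron at the point $p_i$. These elements are $e^{q(z)}$ and $\int_0^ze^q$ for type (A), and $e^z$ and $\sigma(z)$ for type (B). The transcendence degree is at most $2W+W(k+2U)$.

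It remains to show that $B$ is closed under $D$. For $i\in I$, all partial derivatives of $(\theta,x)\mapsto f_\theta(x)$ at $(\theta,p_i)$ lie in $B$, and so does $Dp_i$. Applying $D$ to \eqref{eq:lagrange} therefore gives a linear system over $B$ for $(D\theta,D\lambda)$. Its matrix is the Jacobian of $\Psi_I$, which is invertible. Hence $D\theta$ and $D\lambda$ have entries in $B$. The chain rule then shows, layer by layer, that $D$ maps the remaining generators into $B$.
\end{proof}

The hard function is an oscillating function in the style of Telgarsky, composed with $h_H$ and given very steep transitions.

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Put $H=L+1$, $h=h_H$, $m=2^n$, $s_0=0$ and $T=32L^2N^3$. By assumption $T\leq m/4$.

The $n$-fold iterate of $z\mapsto2z^2-1$ is the Chebyshev polynomial of degree $m$, which has $m$ simple real zeros. Composing it with an affine map gives a polynomial $P$ with simple zeros $\xi_1<\dots<\xi_m$ in $(h(1),h(0))$. For small $s,t>0$ define
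\[
p_j^\pm=h^{-1}(s+\xi_j\pm t),\qquad \eta_j=h^{-1}(s+\xi_j).
\]
The $p_j^\pm$ are $2m$ distinct points of $(0,1)$. We give $p_j^\pm$ the label $1$ if $P(\xi_j\pm t)>0$, and the label $0$ otherwise. For small $t$ the labels do not depend on $(s,t)$, and the two points of each pair have different labels. A function \emph{resolves} a pair if it is positive at the point with label $1$ and negative at the other one.

We claim that for all $(s,t)$ in some region, no $\sigma$-network of depth at most $L$ and width at most $N$ resolves more than $T$ pairs. There are finitely many designs and sets of pairs, and each choice defines a definable set of $(s,t)$. So if the claim is false, there are one design and one set $J$ of $T+1$ pairs that this design can resolve for all $(s,t)$ in a region.

The design has $W\leq4LN^2$ coefficients and $U\leq LN$ hidden neurons. For $p=p_j^\pm$, consider the field generated over $\cH_0(s)$ by the $H+2$ elements $e_0(p),\dots,e_H(p)$ and $\exp(-e_H(p)^2)$. It contains $\exp(-e_H(p))$, because $h(p)=s+\xi_j\pm t$. Hence it contains $Dp=1/h'(p)$ and is a base field. By Lemma~\ref{lem:select} with $k=L+3$, the pairs in $J$ are resolved by a network $F\in\cA$ with coefficients in a base field $B$ such that
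\[
\trdeg(\ol B/\R(s))\leq\trdeg(B/\cH_0(s))\leq4LN^2(L+5+2LN)\leq T .
\]
Here the first inequality is (V1).

There is a $j\in J$ such that $Z(\eta_j)$ is algebraically independent over $\ol B$. Otherwise the field generated by $\ol B$ and these $T+1$ tuples would have transcendence degree at most $T+(T+1)(H+1)$ over $\R(s)$. By Lemma~\ref{lem:independent}, however, this degree is at least $(T+1)(H+2)$, which is larger.

The function $F$ is nonzero and has height at most $H$ over $B$ by Lemma~\ref{lem:height}. Since it resolves pair $j$, it has a zero $\varphi\in\cH$ between $p_j^+$ and $p_j^-$, and $\ol\varphi=\eta_j$. This contradicts Proposition~\ref{prop:zero} and proves the claim.

Fix $(s,t)$ in the region given by the claim. Let $X$ be the set of the $2m$ points and let $\ell:X\to\{0,1\}$ be the labelling. Let $f$ be as in the theorem and $\tau\in\R$. If $\ind_{f>\tau}$ agrees with $\ell$ on both points of a pair, then $f-\tau'$ resolves this pair for all $\tau'$ slightly larger than $\tau$. So this happens for at most $T\leq m/4$ pairs, and $\ind_{f>\tau}$ differs from $\ell$ on at least $\frac38$ of the points of $X$. Integrating over $\tau\in(0,1)$ gives
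\[
\frac1{|X|}\sum_{x\in X}|f(x)-\ell(x)|\geq\frac38 .
\]

Finally, consider the function
\[
g_0(x)=\exp\big(-\exp(-\kappa P(h(x)-s))\big),
\]
which takes values in $(0,1)$. For large $\kappa$ we have $|g_0-\ell|<\frac1{24}$ on $X$. It needs $L+2$ layers for $h$, then $n$ layers with one square each for $P$, and two more layers for the exponentials. By Lemma~\ref{lem:replace} there is a $\rho$-network $g$ of width $2$ and depth $L+n+4$ which is so close to $g_0$ that $g([0,1])\subset[0,1]$ and $|g-\ell|\leq\frac1{24}$ on $X$. Since $\frac38-\frac1{24}=\frac13$, the theorem follows.
\end{proof}

\section{The Sawtooth and Lebesgue Measure}

The proofs above use the exact positions of the sign changes. An approximation in $L^1([0,1])$ need not respect these positions, so a lower bound for the sawtooth has to rule out the oscillation itself. With large coefficients, this oscillation can be produced by a polynomial in $\mathsf{VNP}$.

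\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
Let $n=\lceil\log_2m\rceil$. For $\kappa>0$ put
\[
\Theta(x)=\sum_{k=0}^{2^n-1}\exp\big(-\kappa(mx-2k)^2\big).
\]
On $[0,1]$ we have $e^{-\kappa S_m^2}\leq\Theta\leq2^ne^{-\kappa S_m^2}$. For each $r>0$ it follows that $\exp(-e^{\kappa r^2}\Theta)$ converges to $\ind_{S_m>r}$ almost everywhere and boundedly as $\kappa\to\infty$. Let $M=\lceil2/\varepsilon\rceil$. The average of $\ind_{S_m>r}$ over $r=\frac1M,\frac2M,\dots,1$ is within $\varepsilon/2$ of $S_m$. So for large $\kappa$, one layer of $M$ exponentials applied to $\Theta$ approximates $S_m$ in $L^1([0,1])$ with an error less than $\varepsilon$.

Writing $k=\sum_{i=0}^{n-1}b_i2^i$, we obtain $\Theta(x)=e^{-\kappa m^2x^2}Q_n(y,q)$, where
\[
Q_n(y,q)=\sum_{b\in\{0,1\}^n}\ \prod_i(1-b_i+b_iy_i)\prod_{i,j}(1-b_ib_j+b_ib_jq_{ij}),
\]
$y_i=\exp(4\kappa m2^ix)$ and $q_{ij}=\exp(-4\kappa2^{i+j})$. As polynomials in $y$ and $q$, the $Q_n$ form a family in $\mathsf{VNP}$ by the definition of that class. If $\mathsf{VP}=\mathsf{VNP}$, they have arithmetic circuits of size $n^{O(1)}$. Since their degree is polynomial in $n$, they then also have circuits of size $n^{O(1)}$, fan-in two and depth $O(\log^2n)$ \cite{VSBR83}.

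The first layer of our network calculates the $y_i$, and the $q_{ij}$ are coefficients. Each product in the circuit is a difference of two squares, and intermediate results are carried by identity neurons. The factor $e^{-\kappa m^2x^2}$ costs one square, one exponential and one product. Lemma~\ref{lem:replace} turns the resulting network into a $\rho$-network of depth $O(\log^2n)$ and width $n^{O(1)}+M$.
\end{proof}

\end{document}
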